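# A Short Proof of Convergence Rates for High Order Parzen Windows under Non-uniform Randomized Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Shi, and Zhou bounded the Sobolev norm error of high order Parzen windows when the sampling points are scattered at random around a perturbed grid. We give a short, self-contained proof of their theorem, with the same rate, confidence factor, and dependence on the data. It rests on a differentiated polynomial reproduction identity, the fact that a continuous periodic function of mean zero vanishes somewhere, and an elementary exponential moment bound. For a window of order $J$ and error in $H^s$, it uses $J$ derivatives of the target function and the density instead of $J+s$.

## 1 Introduction and Formal Setting

The problem treated here is to recover a function $f^*$ on $\mathbb{R}^n$, together with its derivatives, from noisy values $y_i$ observed at random points $x_i$. Given the sample $\mathbf z=\{(x_i,y_i)\}_{i\in\mathbb Z^n}$, a window $\Phi$, and a width $\sigma>0$, one forms the sum

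$$f_{\mathbf z,\sigma}(x)=\sum_{i\in\mathbb Z^n}y_i\,\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big),\qquad x\in\mathbb R^n.$$

Zhou and Zhou [8] studied this scheme in $L^2$ for points scattered around a regular grid. Zhou, Shi, and Zhou [7] extended the analysis to perturbed grids and Sobolev norms. Our aim is to simplify the proof of the main theorem of [7], and we begin by recalling its setting.

Fix integers $0\le s<J$. We use the usual multi-index notation, and derivatives of a kernel always act on its first variable.

**Definition 1.1** A *basic window function* of type $(J,s)$ is a measurable function $\Phi\colon\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

(i) For every $x$, the integral $\int\Phi(x,u)(u-x)^\alpha\,du$ equals $1$ if $\alpha=0$ and vanishes if $0<|\alpha|<J$.

(ii) There are $q>n+J$ and $c_q>0$ such that $|D^\alpha\Phi(x,u)|\le c_q(1+|x-u|)^{-q}$ for all $x,u$ and $|\alpha|\le s$.

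**Definition 1.2** Fix $M,\Delta>0$, $0<h\le1$, a probability density $p$ on $\mathbb R^n$, and nodes $t_i$ with $|t_i-hi|\le\Delta$ for $i\in\mathbb Z^n$. Let $\{\rho_x\}_{x\in\mathbb R^n}$ be probability measures on $[-M,M]$. The sample $\mathbf z$ is *associated with* $(M,h,\Delta,p)$ if the pairs $(x_i,y_i)$ are independent, $x_i$ has density $p(\cdot-t_i)$, and the law of $y_i$ given $x_i=x$ is $\rho_x$.

We always work with such a sample. The target $f^*(x)$ is the mean of $\rho_x$, and $\sigma_x^2$ is its variance.

## 2 Main Result

For functions on $\mathbb R^n$, write

$$\|f\|_{H^k}=\sum_{|\alpha|\le k}\|D^\alpha f\|_{L^2},\qquad \|f\|_{C^k}=\max_{|\alpha|\le k}\|D^\alpha f\|_\infty .$$

**Theorem 2.1** *Let $\Phi$ be as in Definition 1.1, and let $f^*,p\in C^J(\mathbb R^n)$. Suppose there are $\eta>2n$ and $c_\eta>0$ with*

$$\max\big\{|D^\alpha f^*(x)|,\ |D^\alpha p(x)|,\ \sigma_x^2\big\}\le c_\eta(1+|x|)^{-\eta}\qquad(x\in\mathbb R^n,\ |\alpha|\le J).\tag{2.1}$$

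*Let $\Delta\le h^{\frac{n(J-s)}{n+2J}}$, $\sigma=h^{\frac n{n+2J}}$, and $0<\delta<1$. Then, with probability at least $1-\delta$,*

$$\Big\|h^{\frac{2nJ}{n+2J}}f_{\mathbf z,\sigma}-f^*\Big\|_{H^s}\le\widetilde C\,\big\{(1+M)c_q+c_qc_\eta^2+c_\eta\|f^*\|_{H^s}\big\}\,h^{\frac{n(J-s)}{n+2J}}\log\frac2\delta,$$

*where $\widetilde C$ depends only on $q,n,\eta,J,s$.*

This contains [7, Theorem 2.1], which has the same conclusion but assumes smoothness and decay up to order $J+s$. The proof is completed in Section 4, with an explicit $\widetilde C$.

The only earlier proof we know is that of [7]. From it we keep the splitting of the error into three terms, the Hilbert space treatment of the random term, and the comparison of the nodes with the regular grid. The simplifications are as follows.

* **Approximation error.** We differentiate the kernel first and choose the Taylor polynomial afterwards, so the remainder is never differentiated. This removes the threefold Leibniz expansion in [7] and the need for $s$ extra derivatives. Arguments by polynomial reproduction are classical; see [1, 4].
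* **Sampling density.** One comparison of a lattice sum with an integral replaces the case distinctions in [7]. Together with a crude form of Northcott's inequality for periodic functions [3, 5], it also replaces both estimates imported there from [8]. This repairs one step of [7] as well; see Remark 4.3.
* **Sample error.** A single first moment controls both the convergence and the variance of the random series. We need only a weak form of the inequality of Pinelis [6] quoted in [7], and we prove it. We follow his inductive scheme, but replace $\cosh\|v\|$ by $\exp\sqrt{1+\|v\|^2}$, so that no differentiation in Hilbert space is needed. This function, and its estimation by concavity, are familiar from drift conditions for Markov chains; see [2].

No result from these references is assumed below.

## 3 Sample Error and Approximation Error

We express all constants through

$$A=(2+\sqrt n)^\eta+(2n)^J+(J+1)^n+\int_{\mathbb R^n}(1+|x|)^{-\min\{q-J,\,\eta/2\}}\,dx .$$

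Thus $12<A<\infty$, and there are at most $A$ multi-indices with $|\alpha|\le J$. For $0<\sigma\le1$, put

$$K(x,u)=\sigma^{-n}\Phi\Big(\frac x\sigma,\frac u\sigma\Big),\qquad Tg(x)=\int_{\mathbb R^n}K(x,u)g(u)\,du .$$

By Definition 1.1(ii),

$$|D^\beta K(x,u)|\le c_q\,\sigma^{-n-s}\big(1+|x-u|/\sigma\big)^{-q},\qquad|\beta|\le s.\tag{3.1}$$

The normalized estimator and the normalized sampling density are

$$F=h^n\sigma^{-n}f_{\mathbf z,\sigma}=h^n\sum_iy_iK(\cdot,x_i),\qquad w=h^n\sum_ip(\cdot-t_i).$$

With $g=f^*w$, we split the error as

$$F-f^*=(F-Tg)+(Tg-g)+f^*(w-1).\tag{3.2}$$

The first term is the sample error. It is handled by the following inequality.

**Lemma 3.1** *Let $S=\sum_{i\ge1}\zeta_i$ be an almost surely convergent series of independent, mean zero random vectors in a real separable Hilbert space. Suppose $\|\zeta_i\|\le b$ for all $i$ and $\sum_i\mathbf E\|\zeta_i\|^2\le b^2$. Then, for $0<\delta<1$, we have $\|S\|\le6b\log(2/\delta)$ with probability at least $1-\delta$.*

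**Proof** By scaling, take $b=1$. Let $r(v)=\sqrt{1+\|v\|^2}$. For a fixed vector $v$, concavity of the square root gives

$$r(v+\zeta_i)\le r(v)+X,\qquad X=\frac{2\langle v,\zeta_i\rangle+\|\zeta_i\|^2}{2r(v)}.$$

Here $\mathbf EX\le\frac12\mathbf E\|\zeta_i\|^2$ and $|X|\le\frac32\|\zeta_i\|\le\frac32$. In this range $e^X\le1+X+X^2$, so

$$\mathbf E\,e^{r(v+\zeta_i)}\le e^{r(v)}\exp\big(3\,\mathbf E\|\zeta_i\|^2\big).$$

By independence and induction, $\mathbf E\,e^{r(\zeta_1+\dots+\zeta_k)}\le e^{r(0)+3}=e^4$ for all $k$. Fatou's lemma gives $\mathbf E\,e^{\|S\|}\le e^4$. By Markov's inequality, with probability at least $1-\delta$ we have $\|S\|\le4+\log(1/\delta)\le6\log(2/\delta)$. ∎

**Proposition 3.2** *Suppose $m=h^n\sum_i\mathbf E|y_i|$ is finite. Then the series $F$ converges in $H^s$ almost surely, and with probability at least $1-\delta$,*

$$\|F-T(f^*w)\|_{H^s}\le6A^2c_q(2M+m)\,h^{n/2}\sigma^{-n/2-s}\log\frac2\delta .$$

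**Proof** Give $H^s$ the Hilbert norm $\|f\|=(\sum_{|\beta|\le s}\|D^\beta f\|_{L^2}^2)^{1/2}$, so that $\|f\|_{H^s}\le A\|f\|$. Squaring and integrating (3.1) gives $\|K(\cdot,u)\|\le Ac_q\sigma^{-n/2-s}$. Hence the terms $\xi_i=h^ny_iK(\cdot,x_i)$ of $F$ satisfy

$$\|\xi_i\|\le\kappa h^{n/2}|y_i|,\qquad\text{where }\kappa=Ac_qh^{n/2}\sigma^{-n/2-s}.$$

In particular $\sum_i\mathbf E\|\xi_i\|<\infty$. So the series converges absolutely almost surely, and by Fubini's theorem

$$\mathbf EF=h^n\sum_i\int K(\cdot,u)f^*(u)p(u-t_i)\,du=T(f^*w).$$

Since $|y_i|\le M$ and $h\le1$, the vectors $\zeta_i=\xi_i-\mathbf E\xi_i$ satisfy

$$\|\zeta_i\|\le2\kappa M,\qquad\sum_i\mathbf E\|\zeta_i\|^2\le\sum_i\mathbf E\|\xi_i\|^2\le\kappa^2Mm .$$

Apply Lemma 3.1 with $b=\kappa(2M+m)$. ∎

The second term of (3.2) is the approximation error.

**Proposition 3.3** *Every bounded $g\in C^J(\mathbb R^n)\cap H^J(\mathbb R^n)$ satisfies*

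$$\|Tg-g\|_{H^s}\le A^2c_q\,\sigma^{J-s}\|g\|_{H^J}.$$

**Proof** Let $|\beta|\le s$. Definition 1.1(i) gives $TP=P$ for every polynomial $P$ of degree less than $J$. By (3.1) and $q>n+J$, we may differentiate $T(g-P)$ under the integral sign. Thus, for all such $P$ and all $x$,

$$D^\beta Tg(x)-D^\beta P(x)=\int D^\beta K(x,u)\,\big(g(u)-P(u)\big)\,du .$$

Now fix $x$, and take for $P$ the Taylor polynomial of $g$ at $x$ of degree $J-1$. Then $D^\beta P(x)=D^\beta g(x)$, because $s<J$. Moreover, $(g-P)(x+v)$ equals

$$R(x,v)=\sum_{|\alpha|=J}\frac{v^\alpha}{\alpha!}\int_0^1J(1-\theta)^{J-1}D^\alpha g(x+\theta v)\,d\theta .$$

Substituting $u=x+\sigma v$ and using (3.1), we obtain

$$|D^\beta(Tg-g)(x)|\le c_q\sigma^{-s}\int(1+|v|)^{-q}\,|R(x,\sigma v)|\,dv .$$

Translations preserve the $L^2$ norm, so $\|R(\cdot,v)\|_{L^2}\le|v|^J\|g\|_{H^J}$. Minkowski's integral inequality therefore gives $\|D^\beta(Tg-g)\|_{L^2}\le Ac_q\sigma^{J-s}\|g\|_{H^J}$. Sum over $\beta$. ∎

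## 4 Deriving the Convergence Rate

It remains to show that $w$ is smooth and close to $1$.

**Lemma 4.1** *If $p\in C^J(\mathbb R^n)$ satisfies (2.1) and $\Delta\le1$, then $w\in C^J(\mathbb R^n)$ and*

$$\|w\|_{C^J}\le A^2c_\eta,\qquad\|w-1\|_{C^s}\le A^3c_\eta\,(\Delta+h^{J-s}).$$

**Proof** Take any $x$ and any points $\tau_i$ with $|\tau_i-hi|\le1$. For $u$ in the cube $hi+[0,h)^n$ we have $1+|x-u|\le(2+\sqrt n)(1+|x-\tau_i|)$. These cubes tile $\mathbb R^n$, so

$$h^n\sum_i(1+|x-\tau_i|)^{-\eta}\le(2+\sqrt n)^\eta\int(1+|x-u|)^{-\eta}\,du\le A^2.\tag{4.1}$$

Let $w_0=h^n\sum_ip(\cdot-hi)$. By (2.1), the series for $w$ and $w_0$ converge locally uniformly, as do their termwise derivatives up to order $J$. By (4.1), both functions have $C^J$ norm at most $A^2c_\eta$.

For $|\alpha|\le s<J$, the mean value theorem bounds $|D^\alpha p(x-t_i)-D^\alpha p(x-hi)|$ by $n\Delta c_\eta(1+|x-\tau_i|)^{-\eta}$, with $\tau_i$ on the segment from $hi$ to $t_i$. Hence (4.1) also gives

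$$\|w-w_0\|_{C^s}\le nA^2c_\eta\Delta .\tag{4.2}$$

The function $\phi=w_0-1$ is $h\mathbb Z^n$-periodic. It has mean zero on $[0,h]^n$ because $\int p=1$, and its derivatives have mean zero by periodicity. So each $D^\alpha\phi$ with $|\alpha|<J$ vanishes somewhere in this cube. The mean value theorem then gives $\|\phi\|_{C^k}\le nh\|\phi\|_{C^{k+1}}$ for $k<J$. Also $\|\phi\|_{C^J}\le A^2c_\eta$, since $w_0$ and its mean $1$ both lie in $[0,A^2c_\eta]$. Therefore

$$\|w_0-1\|_{C^s}\le(nh)^{J-s}A^2c_\eta .$$

Adding (4.2) finishes the proof. ∎

**Proposition 4.2** *Let $\Phi$, $f^*$, $p$, and $\sigma_x^2$ be as in Theorem 2.1, and let $0<\sigma,\Delta\le1$. With probability at least $1-\delta$,*

$$\|F-f^*\|_{H^s}\le A^8\Big\{c_q(1+M+c_\eta^2)\frac{h^{n/2}}{\sigma^{n/2+s}}\log\frac2\delta+c_qc_\eta^2\sigma^{J-s}+c_\eta\|f^*\|_{H^s}(\Delta+h^{J-s})\Big\}.$$

**Proof** We bound the three terms of (3.2) in order. By (2.1),

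$$\int|y|\,d\rho_u\le|f^*(u)|+\sigma_u\le(c_\eta+c_\eta^{1/2})(1+|u|)^{-\eta/2}.$$

Since $w\le A^2c_\eta$, it follows that

$$m=\int w(u)\int|y|\,d\rho_u\,du\le A^3(c_\eta^2+c_\eta^{3/2})\le2A^3(1+c_\eta^2).$$

Proposition 3.2 now gives the first term, with constant $12A^5\le A^8$.

The product rule gives $\|f\phi\|_{H^k}\le A^2\|f\|_{H^k}\|\phi\|_{C^k}$ for $k\le J$, and (2.1) gives $\|f^*\|_{H^J}\le A^2c_\eta$. By Lemma 4.1, $g=f^*w$ is therefore a bounded $C^J$ function with $\|g\|_{H^J}\le A^6c_\eta^2$. Proposition 3.3 gives the second term.

The same product bound and Lemma 4.1 give the third term:

$$\|f^*(w-1)\|_{H^s}\le A^5c_\eta\|f^*\|_{H^s}(\Delta+h^{J-s}).\qquad∎$$

**Proof of Theorem 2.1** The choice of $\sigma$ means that $h^n=\sigma^{n+2J}$, so $h\le\sigma\le1$. Consequently $F=h^{\frac{2nJ}{n+2J}}f_{\mathbf z,\sigma}$, and

$$\frac{h^{n/2}}{\sigma^{n/2+s}}=\sigma^{J-s}=h^{\frac{n(J-s)}{n+2J}},\qquad\max\{\Delta,h^{J-s}\}\le\sigma^{J-s}\le1 .$$

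Since $1\le2\log(2/\delta)$, Proposition 4.2 yields the theorem with $\widetilde C=4A^8$. ∎

**Remark 4.3** The proof of [7, Proposition 4.1] treats the last term of (3.2) through a pointwise bound $|w-1|\le C_{n,\eta}\,c_\eta(\Delta+\Delta^{n+1}+h^{n+1})$. For $s\ge1$, bounds on the derivatives of $w-1$ are needed too.

Moreover, that pointwise bound can fail when $k=J+s\le n$. Let $\gamma$ be the standard Gaussian density, take $t_i=hi$ and $\Delta=h^{n+1}$, and set

$$p(x)=\gamma(x)\big(1+h^k\sin(2\pi x^1/h)\big),$$

where $x^1$ is the first coordinate. This is a probability density whose derivatives up to order $k$ obey the decay bound with $c_\eta$ independent of $h$. The periodicity argument of Lemma 4.1 gives $h^n\sum_i\gamma(x-hi)=1+O(h^{k+1})$ uniformly in $x$. Hence

$$w(x)-1=h^k\sin(2\pi x^1/h)+O(h^{k+1}),$$

which is not uniformly $O(h^{n+1})$. Lemma 4.1 settles both points, so the theorem of [7] holds as stated.
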